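# Packing and blocking optimal $k$-braids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-braid in a directed or undirected graph is a union of $k$ edge-disjoint $s$-$t$ paths. Given non-negative edge costs $c$ and non-negative edge weights $w$, the weighted blocking problem asks for a set of minimum weight that meets every $k$-braid of minimum cost. Bérczi, Bernáth, Király and Pap studied the cases $w\equiv1$ and $c\equiv0$. We ask how the problem depends on $k$ when both functions are arbitrary.

We prove a Menger-type theorem: if $w$ is integral and every blocking set has weight at least $kp$, then $p$ minimum cost $k$-braids can be packed under the capacities $w$. The bound $kp$ is best possible for all $k\ge1$ and $p\ge2$. We also give a sharp counterpart for packing blocking sets.

We derive that the blocking problem is solvable in polynomial time for every fixed $k$. If $k$ is part of the input, it has a polynomial-time $\max\{1,\varepsilon k\}$-approximation for every fixed $\varepsilon>0$. On the other hand, no computable ratio $o(k)$ is achievable in fixed-parameter time with parameter $k$, even for $c\equiv1$, unless Clique has a randomized fixed-parameter algorithm.

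**Keywords:** minimum weight transversal, $k$-braid, minimum cost flow, packing, parameterized approximation

## 1 Introduction

Let $s$ and $t$ be distinct nodes of a directed or undirected graph. Following [3], we call the union of $k$ edge-disjoint $s$-$t$ paths a **$k$-braid**. Every edge has a non-negative cost $c(e)$, and a $k$-braid of least total cost is **optimal**. A **transversal** is an edge set that meets all optimal $k$-braids. Thus deleting a transversal makes it more expensive, or impossible, to join $s$ to $t$ by $k$ edge-disjoint paths. Every edge also has a non-negative weight $w(e)$, and $\tau$ denotes the least weight of a transversal.

For $k=1$, the max-flow min-cut theorem applies to the network of shortest paths. It computes $\tau$, and for integral $w$ it shows that $\tau$ shortest paths can be packed under the capacities $w$.

For $k\ge2$, the optimal $k$-braids are in general not the $k$-braids of a subnetwork. They also have to contain certain **mandatory** edges, and the number of these can be linear in the size of the graph already for $k=2$. The two cases treated by Bérczi, Bernáth, Király and Pap [3] avoid this difficulty. If $w\equiv1$, then any mandatory edge is a minimum transversal, and if $c\equiv0$, then no mandatory edges are needed.

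In general the mandatory edges may be too heavy to delete. They can be replaced by supplies and demands, but each of them then adds one to the number of paths. This leads to the question of the paper: *is the blocking of optimal $k$-braids governed by $k$ alone, whatever the costs and weights are?* To our knowledge, neither a polynomial algorithm nor a constant bound on the ratio of blocking to packing was known for $k=2$.

### 1.1 Related work

It is shown in [3] that $\tau$ can be computed in polynomial time if $w\equiv1$, that the problem is NP-complete if $c\equiv0$ and $k$ is part of the input, and that the undirected problem reduces to the directed one.

For $c\equiv0$, a minimal transversal consists of all but $k-1$ edges of an $s$-$t$ cut. Guessing the surviving edges gives a polynomial algorithm for fixed $k$ [3, 6]. This case is also known as the single-pair **$k$-route cut** problem and as the **most vital links** problem. Chuzhoy, Makarychev, Vijayaraghavan and Zhou [6] gave a $(k+1)$-approximation, and the ratio $k$ follows from the work of Bertsimas, Nasrabadi and Orlin [4]. Drange, Fomin, Golovach and Sagunov [8] proved W[1]-hardness with parameter $k$. Fractional packings of $k$-braids without costs are the multiroute flows of Kishimoto [12]; see also [1].

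Our algorithm follows Karger's approach to minimum cuts [11]: in a large packing, some member meets an optimal solution in few elements. This was developed for $k$-cuts in [5], and for matroids by Cong, Xu and Zhao [7]. The approach needs a bound on the ratio of blocking to packing, and such a bound does not hold for all the structures of [3]. It is shown in [7] that the weighted ratio is unbounded for unions of two edge-disjoint spanning trees, even without costs.

Our hardness proof passes through the problem of finding a smallest set that violates Hall's condition. It uses a counting gadget from the W[1]-hardness proof of Gaspers, Kim, Ordyniak, Saurabh and Szeider [10] for that problem. The gap is created by sampling, in the spirit of Lin's construction for bicliques [14].

### 1.2 Our results

We study Problems 4 and 3 of [3] with no restriction on the costs or the weights.

**Problem 1.** *The input is a digraph $D=(V,A)$ with nodes $s\neq t$, functions $c,w:A\to\mathbb{Q}_+$ and an integer $k\ge1$. Find a minimum weight transversal of the optimal $k$-braids.*

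**Problem 2.** *The same problem in an undirected graph $G=(V,E)$.*

The main tool is Theorem 5. It says that an arc set whose deletion violates the cut condition for optimal $k$-braids by $d$ contains $\lceil d/k\rceil$ disjoint transversals, regardless of the number of mandatory arcs. We obtain the following results, for both directed and undirected graphs.

- For integral $w$, the inequality $\tau\ge kp$ guarantees a packing of $p$ optimal $k$-braids under $w$ (Theorem 9). For $p\ge2$, the inequality $\tau\ge kp-1$ does not (Theorem 12).
- If every optimal $k$-braid has more than $k(p-1)$ edges in a given set, then that set contains $p$ disjoint transversals (Theorem 10). For $k=1$ and $c\equiv0$ this is Robacker's theorem [15].
- For $1\le j\le k$, a transversal of weight at most $(k/j)\tau$ can be found with $O(m^{2j-2})$ minimum cut computations after polynomial-time preprocessing, where $m$ is the number of edges (Theorem 13). The case $j=k$ is an exact algorithm. For fixed $j\ge2$ this improves the ratios of [4, 6] even when $c\equiv0$.
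- No computable ratio $o(k)$ is achievable in time $f(k)m^{O(1)}$ with $f$ computable, unless Clique has a randomized fixed-parameter algorithm. No constant ratio is achievable in such time unless FPT = W[1] (Theorem 16).

| | **Fixed $k$** | **$k$ part of the input** |
|---|---|---|
| $w\equiv1$ | **P** [3] | **P** [3] |
| $c\equiv0$ | **P** [3, 6] | **NPC** [3]; ratio $k$ [4]; ratio $\max\{1,\varepsilon k\}$ (Corollary 15) |
| arbitrary $c,w\ge0$ | **P** (Corollary 15) | ratio $\max\{1,\varepsilon k\}$ (Corollary 15); no ratio $o(k)$ (Theorem 16) |

Table 1: Problems 1 and 2. The ratios are achieved in polynomial time for fixed $\varepsilon>0$. The lower bound assumes that Clique has no randomized fixed-parameter algorithm.

### 1.3 Notation

Graphs may have parallel edges but no loops. We always assume that a $k$-braid exists. We write $\chi_X$ for the incidence vector of $X$, and we use $x(X)=\sum_{a\in X}x(a)$ and $\alpha^+=\max\{\alpha,0\}$. A list of sets, with repetitions allowed, is a **$w$-packing** if each element $a$ lies in at most $w(a)$ of them.

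For an arc set $B$ and a node set $Z$, the sets of arcs of $B$ leaving and entering $Z$ are $\delta^{out}_B(Z)$ and $\delta^{in}_B(Z)$. Their sizes are $d^{out}_B(Z)$ and $d^{in}_B(Z)$. The **net outflow** of $x\in\mathbb{R}^B$ at a node $v$ is $\partial x(v)=x(\delta^{out}_B(v))-x(\delta^{in}_B(v))$.

## 2 Transversals of optimal $k$-braids

We use three classical facts about flows. Parts (a) and (b) can be found in [9], and (c) is due to Baum and Trotter [2].

**Theorem 3.** *Let $(V,B)$ be a digraph, let $b\in\mathbb{Z}^V$ with $b(V)=0$, and let $P=\{x\in[0,1]^B:\partial x=b\}$.*

*(a) Let $g\in\mathbb{Q}_+^B$ and $\lambda\in\mathbb{Q}_+$. There is an $x$ with $0\le x\le g$ and $\partial x=\lambda b$ if and only if $\lambda b(Z)\le g(\delta^{out}_B(Z))$ for all $Z\subseteq V$. One maximum flow computation finds $x$ or a violating set, and $x$ is integral if $g$ and $\lambda$ are.*

*(b) If $P\neq\emptyset$, then $P$ is an integer polytope, and for $y\in\mathbb{Q}^B$,*

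$$\min_{x\in P}\ y\cdot x=\max_{\varphi\in\mathbb{R}^V}\Big\{\sum_{v\in V}b(v)\varphi(v)-\sum_{uv\in B}\big(\varphi(u)-\varphi(v)-y(uv)\big)^+\Big\}.$$

*An optimal $\varphi$ can be found in polynomial time, and it can be chosen integral if $y$ is.*

*(c) For a positive integer $p$, every integer vector in $pP$ is a sum of $p$ integer vectors of $P$.*

Consider an instance of Problem 1. Call $F\subseteq A$ a **$k$-flow** if $\partial\chi_F=k(\chi_s-\chi_t)$. Every $k$-braid is a $k$-flow, and every $k$-flow contains a $k$-braid. Since $c\ge0$, the two minimum costs agree, and an arc set is a transversal exactly if it meets all minimum cost $k$-flows.

Apply Theorem 3(b) to the minimum cost $k$-flow problem, and let $\pi=-\varphi$ for an optimal $\varphi$. Put

$$M=\{uv\in A:\pi(v)-\pi(u)>c(uv)\},\qquad T=\{uv\in A:\pi(v)-\pi(u)=c(uv)\}.$$

The arcs of $M$ are **mandatory**, those of $T$ are **tight**, and the rest are **forbidden**. By complementary slackness, a $k$-flow $F$ is optimal if and only if $M\subseteq F\subseteq M\cup T$, as in [3, Corollary 17]. We will also need the following consequence of $c\ge0$:

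$$\pi(u)\le\pi(v)\ \text{ for } uv\in T,\qquad \pi(u)<\pi(v)\ \text{ for } uv\in M. \tag{1}$$

From now on let

$$b=k(\chi_s-\chi_t)-\partial\chi_M,\qquad P=\{x\in[0,1]^T:\partial x=b\}.$$

The optimal $k$-flows are the sets $M\cup F$ with $F\subseteq T$ and $\chi_F\in P$. For $H\subseteq T$, define the **deficiency** of $Z\subseteq V$ as

$$\operatorname{def}_H(Z)=b(Z)-d^{out}_{T-H}(Z).$$

**Lemma 4.** *A set $H\subseteq T$ is a transversal if and only if $\operatorname{def}_H(Z)\ge1$ for some $Z$. In that case $\delta^{out}_H(Z)$ is a transversal too. Every inclusionwise minimal transversal is a single mandatory arc or a subset of $\delta^{out}_T(Z)$ for some $Z$.*

*Proof.* The first statement is Theorem 3(a) for $B=T-H$, $g\equiv1$ and $\lambda=1$. Replacing $H$ by $\delta^{out}_H(Z)$ does not change the deficiency of $Z$. Finally, a mandatory arc is a transversal by itself, and a forbidden arc lies in no optimal $k$-flow. □

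### 2.1 Splitting a transversal

If $M=\emptyset$, then no deficiency exceeds $k$. In general, each mandatory arc entering $Z$ adds one to $b(Z)$, so deficiencies can be arbitrarily large. We show that a set of large deficiency can be cut into pieces along the level sets of $\pi$.

**Theorem 5.** *Let $H\subseteq T$ and $Z\subseteq V$ satisfy $\operatorname{def}_H(Z)=d\ge1$. Then $H$ contains $\lceil d/k\rceil$ pairwise disjoint transversals, and these can be found in polynomial time.*

*Proof.* Let $V_1,\dots,V_\ell$ be the level sets of $\pi$ in increasing order of value. Put $S_j=V_j\cup\dots\cup V_\ell$ and $S_{\ell+1}=\emptyset$. By (1), no arc of $M\cup T$ leaves any $S_j$.

For $v\in Z$, let $\gamma(v)$ be $b(v)$ minus the number of arcs of $T-H$ from $v$ to $V-Z$. Let $\gamma_j=\gamma(Z-S_j)$, so that $\gamma_1=0$ and $\gamma_{\ell+1}=d$. For $1\le i\le j\le\ell+1$, define

$$Z_{ij}=(Z\cap S_i)\cup S_j.$$

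**Claim 6.** *Every tight arc leaving $Z_{ij}$ has its tail in $S_i-S_j$. Moreover,*

$$\operatorname{def}_H(Z_{ij})\ge\begin{cases}\gamma_{j+1}-\gamma_i-k&\text{if } j\le\ell,\\ d-\gamma_i&\text{if } j=\ell+1.\end{cases}$$

*Proof.* Let $uv\in T$ leave $Z_{ij}$. No tight arc leaves $S_j$, so $u\in Z\cap(S_i-S_j)$. No tight arc leaves $S_i$, so $v\in S_i$, and therefore $v\notin Z$. Thus every arc of $T-H$ leaving $Z_{ij}$ is subtracted in $\gamma(u)$ for some $u\in Z\cap(S_i-S_j)$. Hence

$$\operatorname{def}_H(Z_{ij})\ge\gamma_j-\gamma_i+b(S_j). \tag{2}$$

This settles the case $j=\ell+1$.

Let $j\le\ell$. By (1), every mandatory arc with head in $V_j$ enters $S_j$, and no mandatory arc leaves $S_j$. Consequently,

$$\gamma_{j+1}-\gamma_j\le b(Z\cap V_j)\le k\,|S_j\cap\{s\}|+d^{in}_M(S_j)\le b(S_j)+k.$$

Together with (2), this gives the claim. •

Let $q=\lceil d/k\rceil$. For $r=0,\dots,q-1$, let $j_r$ be the smallest $j\in\{1,\dots,\ell\}$ with $\gamma_{j+1}\ge rk+1$. It exists because $d\ge(q-1)k+1$. Put $j_q=\ell+1$. Then $j_0\le\dots\le j_q$. For $r<q$, minimality and $\gamma_1=0$ give $\gamma_{j_r}\le rk$.

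Let $Y_r=Z_{j_rj_{r+1}}$. By Claim 6,

$$\operatorname{def}_H(Y_r)\ge\big((r+1)k+1\big)-rk-k=1\qquad\text{for } r\le q-2,$$

and $\operatorname{def}_H(Y_{q-1})\ge d-(q-1)k\ge1$. By Lemma 4, the $q$ sets $\delta^{out}_H(Y_r)$ are transversals. They are disjoint, because their tails lie in the disjoint sets $S_{j_r}-S_{j_{r+1}}$. □

### 2.2 Undirected graphs

For an instance of Problem 2, let $G^\circ$ be the digraph in which each edge is replaced by two opposite arcs with the cost and weight of that edge. The next lemma is essentially [3, Theorem 19]. We include a short proof of the form that we need.

**Lemma 7.** *The edges underlying an optimal $k$-flow of $G^\circ$ contain an optimal $k$-braid of $G$. The edges underlying a transversal of $G^\circ$ form a transversal of $G$. The two instances have the same value of $\tau$.*

*Proof.* A $k$-braid of $G$ can be oriented to a $k$-braid of $G^\circ$ of the same cost. Conversely, deleting the opposite pairs from a $k$-flow of $G^\circ$ leaves a $k$-flow, whose underlying edges contain a $k$-braid of $G$ of no larger cost. So the minimum costs agree. The first two statements follow, and so does $\tau(G)\le\tau(G^\circ)$.

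If $H$ is a transversal of $G$, then the two orientations of its edges together form a transversal of $G^\circ$. By Lemma 4, a minimal transversal inside this set contains no opposite pair. Its weight is therefore at most $w(H)$. □

Note also that in $G^\circ$ the reverse of a mandatory arc is forbidden, by (1).

## 3 Packing optimal $k$-braids and their transversals

Theorem 5 turns an obstruction to packing into a light transversal.

**Lemma 8.** *Given an instance of Problem 1 and a rational $\lambda>0$, we can do one of the following in polynomial time:*

1. *find a transversal of weight less than $k\lambda$;*
2. *verify that $w(a)\ge\lambda$ for all $a\in M$, and find $x\in\lambda P$ with $x\le w$ on $T$. This $x$ is integral if $w$ and $\lambda$ are.*

*Proof.* A mandatory arc of weight less than $\lambda$ gives the first outcome. If there is none, apply Theorem 3(a) to $T$ with $g(a)=\min\{w(a),\lambda\}$. A feasible $x$ gives the second outcome.

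Otherwise we obtain a violating set $Z$. Let $H=\{a\in\delta^{out}_T(Z):w(a)<\lambda\}$. The violation reads

$$\lambda b(Z)>w(H)+\lambda d^{out}_{T-H}(Z).$$

So $d=\operatorname{def}_H(Z)$ satisfies $\lambda d>w(H)\ge0$, and in particular $d\ge1$. The lightest of the transversals given by Theorem 5 has weight at most $kw(H)/d<k\lambda$. □

**Theorem 9.** *Consider an instance of Problem 1 or 2 with integral $w$, and let $p$ be a positive integer. If $\tau\ge kp$, then there is a $w$-packing of $p$ optimal $k$-braids.*

*Proof.* In the directed case, Lemma 8 with $\lambda=p$ must give the second outcome. By Theorem 3(c), we have $x=\chi_{F_1}+\dots+\chi_{F_p}$ with $\chi_{F_i}\in P$. The sets $M\cup F_i$ form a $w$-packing of optimal $k$-flows, and each contains an optimal $k$-braid.

In the undirected case we do the same in $G^\circ$. Before decomposing $x$, we decrease it on each opposite pair of tight arcs until one of the two values is zero. The flows $M\cup F_i$ then use only one direction of each edge, and Lemma 7 gives the required packing. □

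By scaling $w$, it follows that the optimal $k$-braids always have a fractional $w$-packing of value $\tau/k$. Equivalently, the covering relaxation of Problems 1 and 2 has integrality gap at most $k$.

The roles of braids and transversals can be exchanged.

**Theorem 10.** *Consider a directed or undirected graph with non-negative costs, a non-negative integer function $y$ on its edges, and a positive integer $p$. If $y(F)>k(p-1)$ for every optimal $k$-braid $F$, then there is a $y$-packing of $p$ transversals.*

*Proof.* Suppose first that the graph is directed. Let $\mu=\min\{\sum_{a\in T}y(a)x(a):x\in P\}$. Every optimal $k$-flow contains an optimal $k$-braid, so $y(M)+\mu>k(p-1)$.

Let $\varphi$ be an integral optimal dual solution for $\mu$ in Theorem 3(b). As $b(V)=0$, we may assume $\varphi\ge0$. Put $Z_i=\{v:\varphi(v)\ge i\}$ for $i=1,\dots,\max\varphi$. A tight arc $uv$ leaves exactly $(\varphi(u)-\varphi(v))^+$ of these sets. Put $uv$ into $H_i$ for the first $y(uv)$ of the corresponding indices $i$, or for all of them if there are fewer. Then

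$$\sum_i\operatorname{def}_{H_i}(Z_i)=\sum_{v\in V}b(v)\varphi(v)-\sum_{uv\in T}\big(\varphi(u)-\varphi(v)-y(uv)\big)^+=\mu.$$

Applying Theorem 5 to each positive term gives a $y$-packing of at least $\mu/k$ transversals inside $T$. Add $y(a)$ copies of $\{a\}$ for each $a\in M$. The total number is at least $(y(M)+\mu)/k>p-1$.

For an undirected graph, the hypothesis passes to $G^\circ$ by Lemma 7. The construction uses a tight arc $uv$ only if $\varphi(u)>\varphi(v)$, so it uses at most one direction of each edge. The underlying edge sets therefore form a $y$-packing of transversals of $G$. □

### 3.1 Sharpness of the bounds

The strict inequality in Theorem 10 is needed for all $p\ge2$. Take an $s$-$t$ path of $p-1$ edges, replace each edge by $2k-1$ parallel copies, and let $c\equiv0$ and $y\equiv1$. Every $k$-braid has $k(p-1)$ edges. Every transversal contains $k$ edges of some parallel class, so there are at most $p-1$ disjoint ones.

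For Theorem 9, such a simple example is not available. If $c\equiv0$, we may take $M=\emptyset$. The set $H$ in the proof of Lemma 8, with $\lambda=p$, then satisfies $w(H)\le pd-1$ and $d\le k$. Omitting its $d-1$ heaviest arcs leaves a transversal of weight at most $d(p-1)$. Thus $\tau>k(p-1)$ already suffices when $c\equiv0$. We show that costs raise this threshold by exactly $k-1$.

The following lemma allows us to prescribe the mandatory arcs.

**Lemma 11.** *Let $D=(V,A)$ be a digraph, and let $M\subseteq A$ be contained in some $k$-braid. Let $\pi:V\to\mathbb{Z}$ be such that*

$$c(uv):=\pi(v)-\pi(u)-\chi_M(uv)\ge1\qquad\text{for all } uv\in A.$$

*Then the optimal $k$-braids of $D$ are the $k$-braids containing $M$. The underlying undirected graph has the same optimal $k$-braids.*

*Proof.* Follow the paths of an undirected $k$-braid $F$. To a step from $u$ to $v$ along an edge $e$, assign the value $c(e)-\pi(v)+\pi(u)$. This value is $-1$ on a forward arc of $M$, zero on any other forward arc, and positive on a backward arc. Hence $c(F)\ge k(\pi(t)-\pi(s))-|M|$, with equality exactly if all steps are forward and $M\subseteq F$. □

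**Theorem 12.** *For all $k\ge1$ and $p\ge2$, there are instances of Problems 1 and 2 with positive integer costs and weights such that $\tau=kp-1$ and there is no $w$-packing of $p$ optimal $k$-braids.*

*Proof.* Let $n=k^2p$. The nodes are $u_0=s,u_1,\dots,u_n$, $v_0,\dots,v_n$ and $t$. The arcs are as follows.

1. The set $M=\{u_iv_i:0\le i\le n\}$.
2. For $1\le i\le n$, a set $L_i$ of parallel arcs $v_{i-1}u_i$, called **links**. We take $|L_i|=p-1$ if $k$ divides $i$, and $|L_i|=p$ otherwise.
3. $k$ parallel copies of each of $u_{i-1}u_i$ and $v_{i-1}v_i$ for $1\le i\le n$, and of $u_nt$ and $v_nt$.

Links have weight $1$, and all other arcs have weight $kp$. The costs are defined as in Lemma 11, with $\pi(u_i)=3i$, $\pi(v_i)=3i+2$ and $\pi(t)=3n+3$.

Suppose that a $k$-braid containing $M$ uses $x_i$ arcs of $L_i$ and has $h_i$ paths through $v_i$. Then

$$h_0=1,\qquad h_i=h_{i-1}-x_i+1,\qquad 0\le x_i\le h_{i-1},\qquad h_i\le k. \tag{3}$$

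Conversely, any choice of links satisfying (3) extends to a $k$-braid containing $M$. For this, use $k-h_{i-1}$ copies of $u_{i-1}u_i$ and $h_{i-1}-x_i$ copies of $v_{i-1}v_i$, together with $k-h_n$ copies of $u_nt$ and $h_n$ copies of $v_nt$. The choice $x\equiv1$ shows that Lemma 11 applies. In particular, it suffices to consider the directed instance.

By (3), an optimal $k$-braid uses $n+1-h_n\ge n+1-k$ links. There are only $pn-kp<p(n+1-k)$ links, so there is no $w$-packing of $p$ optimal $k$-braids. By Theorem 9, $\tau\le kp-1$.

A minimum weight transversal $H$ therefore consists of links. Let $r_l=|L_l-H|$, and choose $x_l=\min\{h_{l-1},r_l\}$ successively. This gives $h_l=\max\{1,h_{l-1}+1-r_l\}$. As $H$ is a transversal, (3) must fail, so $h_j\ge k+1$ for some $j$. Let $i<j$ be the last index with $h_i=1$. Then $\sum_{l=i+1}^j(1-r_l)\ge k$, which implies $j-i\ge k$. Hence

$$w(H)\ge\sum_{l=i+1}^j(|L_l|-1)+\sum_{l=i+1}^j(1-r_l)\ge\big(k(p-1)-1\big)+k=kp-1.\qquad\square$$

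## 4 Blocking with arbitrary costs and weights

We cannot simply guess the arcs that survive in a deficient cut, since $b(Z)$ is not bounded in terms of $k$. Instead, we describe the cut relative to an optimal flow that meets the transversal in few arcs.

**Theorem 13.** *Let $1\le j\le k$ be an integer. In Problems 1 and 2, a transversal of weight at most $(k/j)\tau$ can be found by polynomial-time preprocessing followed by $O(m^{2j-2})$ minimum cut computations.*

*Proof.* By Lemma 7 it suffices to treat Problem 1. We scale $w$ to be integral.

We first perform a binary search. It maintains integers $\alpha<\beta$, a vector $x\in P$ with $\alpha x\le kw$ on $T$, and a transversal $H_0$ with $w(H_0)<\beta$. Initially $\alpha=0$, $x\in P$ is arbitrary, $H_0=A$ and $\beta=w(A)+1$. For an integer $\mu$ with $\alpha<\mu<\beta$, apply Lemma 8 with $\lambda=\mu/k$. The first outcome lets us replace $\beta$ by $\mu$. The second, after dividing the vector by $\lambda$, lets us replace $\alpha$ by $\mu$. When $\beta=\alpha+1$, we have

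$$w(H_0)\le\alpha,\qquad x\in P,\qquad \alpha x\le kw\ \text{ on } T. \tag{4}$$

Write $x$, in polynomial time, as a convex combination of at most $m+1$ vertices $\chi_F$ of $P$. Let $\mathcal F$ be the family of these sets $F\subseteq T$. For $F\in\mathcal F$ we have $b(Z)=d^{out}_F(Z)-d^{in}_F(Z)$. So for all $H\subseteq T$ and $Z\subseteq V$,

$$\operatorname{def}_H(Z)=d^{out}_{F\cap H}(Z)-d^{in}_F(Z)-d^{out}_{T-F-H}(Z). \tag{5}$$

Enumerate the triples $(F,X,Y)$ with $F\in\mathcal F$, $X\subseteq F$, $Y\subseteq T$ and $|Y|<|X|\le j-1$. There are $O(m^{2j-2})$ of them. Call $Z$ **admissible** for a triple if every arc of $X$ leaves $Z$ and no arc of $F-Y$ enters $Z$.

For each triple, find an admissible $Z$ minimizing $w(\delta^{out}_{T-F-Y}(Z))$, if there is one. This is a minimum cut problem separating the tails of $X$ from its heads. The arcs of $T-F-Y$ have capacity $w$, and the reverses of the arcs of $F-Y$ have infinite capacity. Record the candidate

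$$H=X\cup\delta^{out}_{T-F-Y}(Z).$$

By (5), $\operatorname{def}_H(Z)\ge|X|-|Y\cap F|-|Y-F|\ge1$, so $H$ is a transversal. We also record $H_0$ and each single mandatory arc, and we output the lightest candidate.

If $\alpha\le(k/j)\tau$, then $H_0$ is light enough by (4). The following claim covers the other case.

**Claim 14.** *If $\alpha>(k/j)\tau$, then some candidate has weight $\tau$.*

*Proof.* Let $H^*$ be an inclusionwise minimal transversal of weight $\tau$. If it is a mandatory arc, we are done. Otherwise, by Lemma 4, $H^*\subseteq T$ and $\operatorname{def}_{H^*}(Z^*)\ge1$ for some $Z^*$.

By (4), $x(H^*)\le k\tau/\alpha<j$. Hence some $F\in\mathcal F$ has $|F\cap H^*|\le j-1$. Let

$$X=\delta^{out}_{F\cap H^*}(Z^*),\qquad Y=\delta^{in}_F(Z^*)\cup\delta^{out}_{T-F-H^*}(Z^*).$$

By (5), $|Y|<|X|\le j-1$, so this triple is enumerated. The set $Z^*$ is admissible for it, and $\delta^{out}_{T-F-Y}(Z^*)\subseteq H^*-F$. The candidate of the triple therefore has weight at most $w(X)+w(H^*-F)\le\tau$. • □

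Taking $j=k$ and $j=\min\{k,\lceil1/\varepsilon\rceil\}$ gives the following.

**Corollary 15.** *Problems 1 and 2 are solvable in polynomial time for every fixed $k$. If $k$ is part of the input, they have a polynomial-time $\max\{1,\varepsilon k\}$-approximation for every fixed $\varepsilon>0$.*

For $c\equiv0$, enumeration solves the problem with $O(m^{k-1})$ minimum cut computations. We do not know whether the exponent $2k-2$ can be lowered to $k+O(1)$ for arbitrary costs.

## 5 Hardness of approximation

In the **Clique** problem we are given a simple graph on $n$ nodes and a parameter $q$, and we ask for $q$ pairwise adjacent nodes. An algorithm is **fixed-parameter** if it runs in time $f(q)n^{O(1)}$ for a computable $f$. Clique is W[1]-complete.

**Theorem 16.** *Consider the instances of Problem 1 in which $D$ is simple and acyclic, $c\equiv1$, every weight is $1$ or $k$, and $\tau\le k$. Suppose that an algorithm finds a transversal of weight at most $\rho(k)\tau$ in these instances in time $f(k)m^{O(1)}$, where $f$ and $\rho$ are computable.*

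*(a) If $\rho(k)=o(k)$, then Clique has a randomized fixed-parameter algorithm with error probability at most $1/4$.*

*(b) If $\rho$ is bounded, then* FPT = W[1].

*The same holds for Problem 2 on the underlying undirected graphs.*

The costs are essential here. If $c\equiv1$ is replaced by $c\equiv0$, then $\tau$ can be computed exactly on such instances in time $f(k)m^{O(1)}$. Indeed, replace each arc $a$ by a red arc followed by $w(a)$ parallel blue arcs. Then $\tau\le\beta$ if and only if some $s$-$t$ cut has at most $k-1$ red and at most $\beta$ blue arcs. Kratsch, Li, Marx, Pilipczuk and Wahlström [13] decide this in fixed-parameter time with parameter $k+\beta$.

The proof of Theorem 16 is given at the end of the section.

### 5.1 Encoding Hall violators

Let $B=(I,J;E)$ be a bipartite graph, and let $\Gamma(X)$ denote the set of neighbours of $X\subseteq I$. We call $X$ a **violator** if $|X|>|\Gamma(X)|$. Let $\sigma(B)$ be the least size of a violator, or $\infty$ if there is none.

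**Lemma 17.** *Given $B$ and $k$, we can construct an instance of the kind described in Theorem 16 with $\tau=\min\{k,\sigma(B)\}$, in time polynomial in $k$ and the size of $B$. The underlying undirected instance has the same $\tau$.*

*Proof.* Let $I=\{1,\dots,n\}$. The nodes are $s$, $t$, the elements of $J$, and $u_i,v_i$ for $0\le i\le n$. The arcs are as follows.

1. The set $M=\{u_iv_i:0\le i\le n\}$, the links $v_{i-1}u_i$ for $i\in I$, and the arc $v_nt$. These form a path $R$ from $u_0$ to $t$.
2. The arcs $su_i$ for $0\le i\le n$, and $k-1$ parallel arcs $st$.
3. An arc $v_{i-1}z$ for each edge $iz\in E$, and an arc $zt$ for each $z\in J$.

Links have weight $1$, and all other arcs have weight $k$. Define costs as in Lemma 11, with $\pi(s)=0$, $\pi(u_i)=3i+1$, $\pi(v_i)=3i+3$, $\pi(z)=3n+4$ for $z\in J$, and $\pi(t)=3n+5$. The arc $su_0$, the path $R$ and the arcs $st$ form a $k$-braid containing $M$. So the optimal $k$-braids, directed or undirected, are the directed $k$-braids containing $M$.

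Let $X\subseteq I$. We claim that some optimal $k$-braid avoids the links indexed by $X$ if and only if $|X|\le k-1$ and $B$ has a matching covering $X$.

Such a braid must contain $su_0$ and all arcs $su_i$ with $i\in X$, so $|X|\le k-1$. For each $i\in X$, it must also leave $v_{i-1}$ towards a neighbour of $i$ in $J$. These neighbours are distinct, because each node of $J$ has only one outgoing arc.

Conversely, deleting the links of $X$ cuts $R$ into $|X|+1$ segments. Enter each segment directly from $s$. Continue each segment except the last to $t$ through the matching, and add $k-1-|X|$ arcs $st$. This proves the claim.

A transversal of weight less than $k$ consists of fewer than $k$ links. By the claim and Hall's theorem, such a set of links is a transversal exactly if its index set contains a violator. An arc of $M$ is a transversal of weight $k$. Thus $\tau=\min\{k,\sigma(B)\}$.

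Finally, replace each arc $a$ by a path of $c(a)$ arcs, each of cost $1$ and weight $w(a)$. This preserves $\tau$. The result is simple, since the parallel arcs $st$ are subdivided. □

### 5.2 Creating a gap

**Lemma 18.** *Given a simple graph $G$ on $n$ nodes and integers $q\ge3$ and $k\ge1$, a randomized algorithm constructs a bipartite graph $B$ in time $g(q,k)n^{O(1)}$, with $g$ computable, such that the following holds with probability at least $3/4$. If $G$ has a $q$-clique, then $\sigma(B)\le q^5$, and otherwise $\sigma(B)>k$.*

*Proof.* Let

$$K=\binom q2,\qquad L=K+q,\qquad\theta=2(Lq+1).$$

Let $z$ be the smallest power of two with $z^L\ge n$ and $z\ge8k^2\theta^k2^{4k^3}$, and let $Q=\theta z^L$. Then $Q$ is at most $n$ times a computable function of $q$ and $k$.

Perform $Q$ independent trials. In each trial, mark every node and every edge of $G$ independently with probability $1/z$. Let $I$ be the set of pairs $(i,e)$ such that the edge $e$ and both of its ends are marked in trial $i$. The set $J$ consists of $L$ copies of each node of $G$, and of $K-1$ private elements for each trial. Join $(i,uv)$ to all copies of $u$ and $v$ and to the private elements of trial $i$.

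If $X\subseteq I$ involves $\alpha$ nodes of $G$ and $\beta$ trials, then

$$|\Gamma(X)|=L\alpha+(K-1)\beta. \tag{6}$$

**Case 1: $G$ has a $q$-clique.** The number of trials that mark all $L$ nodes and edges of a fixed $q$-clique is binomial with mean $\theta$. By Chebyshev's inequality, it is less than $\theta/2=Lq+1$ with probability at most $4/\theta<1/4$. The clique edges in $Lq+1$ such trials give a set $X$ of size $K(Lq+1)\le q^5$. By (6),

$$|\Gamma(X)|=Lq+(K-1)(Lq+1)=|X|-1,$$

so $X$ is a violator.

**Case 2: $G$ has no $q$-clique.** Let $X$ be an inclusionwise minimal violator. Every trial involved in $X$ contributes at least $K$ pairs. Otherwise, deleting the pairs of that trial would remove at most $K-1$ elements and at least $K-1$ neighbours, leaving a smaller violator. Since there is no $q$-clique, the edges contributed by each involved trial span at least $q+1$ nodes.

Accordingly, call a non-empty set $X\subseteq\{1,\dots,Q\}\times E(G)$ involving $\alpha$ nodes and $\beta$ trials **bad** if

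$$L\alpha+(K-1)\beta<|X|\le k$$

and its edges in each involved trial span at least $q+1$ nodes. If $\sigma(B)\le k$, then $I$ contains a bad set.

For a fixed bad set $X$, the event $X\subseteq I$ requires at least

$$|X|+(q+1)\beta\ge L\alpha+L\beta+1$$

independent marks. Its probability is therefore at most $z^{-L\alpha-L\beta-1}$.

A bad set has $1\le\alpha\le2k$ and $1\le\beta\le k$. For given $\alpha$ and $\beta$, the number of bad sets is at most

$$n^\alpha Q^\beta2^{\alpha^2\beta}\le z^{L\alpha+L\beta}\,\theta^k\,2^{4k^3}.$$

So $I$ contains a bad set with probability at most $2k^2\theta^k2^{4k^3}/z\le1/4$. □

For the deterministic part we use the following result.

**Theorem 19** (Lin [14])**.** *Let $G$ be a graph on $n$ nodes, let $q\equiv5\pmod6$ satisfy $\lceil n^{6/(q+6)}\rceil>(q+6)!$, and let $K=\binom q2$. One can construct in polynomial time a bipartite graph $(U,W;E_0)$ with the following properties. If $G$ has a $q$-clique, then some $K$ nodes of $U$ have at least $n^{6/(q+1)}$ common neighbours. Otherwise any $K$ nodes of $U$ have at most $(q+1)!$ common neighbours.*

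*Proof of Theorem 16.* Let $(G,q)$ be an instance of Clique with $q\ge3$.

(a) Compute a $k$ with $\rho(k)q^5<k$; it depends only on $q$. Apply Lemmas 18 and 17, and run the supposed algorithm. With probability at least $3/4$, we have $\tau\le q^5$ if $G$ has a $q$-clique and $\tau=k$ if it does not. In that event, the returned weight is less than $k$ exactly if $G$ has a $q$-clique. The running time is fixed-parameter in $q$.

(b) Let $r$ be a positive integer bounding $\rho$. By adding at most five nodes adjacent to all others and increasing $q$ accordingly, we may assume $q\equiv5\pmod6$. Put

$$K=\binom q2,\qquad C=(q+1)!\,(2rK^2)^{K-1},\qquad k=2rCK^2+1.$$

Add isolated nodes until Theorem 19 applies and $n^{6/(q+1)}\ge CK+1$. The number needed is bounded in terms of $q$.

Define $B$ by $I=E_0$, with $J$ consisting of $C$ copies of each node of $U$ and $K-1$ copies of each node of $W$. Join each $e\in E_0$ to all copies of its two ends.

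If $G$ has a $q$-clique, take $K$ nodes of $U$ and $CK+1$ of their common neighbours. The $K(CK+1)$ edges between them have $K(CK+1)-1$ neighbours in $B$. So $\sigma(B)\le2CK^2<k/r$.

Suppose that $G$ has no $q$-clique, and let $X$ be a minimal violator. Let it touch $\alpha$ nodes of $U$, and let $d_1,\dots,d_\beta$ be its positive degrees in $W$. As in Lemma 18, minimality gives $d_i\ge K$ for all $i$. Hence

$$C\alpha<\sum_i(d_i-K+1)\le\sum_i\binom{d_i}{K}\le(q+1)!\binom\alpha K\le(q+1)!\,\alpha^K.$$

It follows that $\alpha>2rK^2$ and $|X|>C\alpha\ge k$. So $\sigma(B)>k$.

Thus, on the instance given by Lemma 17, the supposed algorithm returns a weight less than $k$ exactly if $G$ has a $q$-clique. Both parts apply to Problem 2 as well, by the last statement of Lemma 17. □

We leave open whether ratios $o(k)$ can be excluded under the deterministic assumption FPT ≠ W[1].

## References

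[1] C. C. Aggarwal and J. B. Orlin. On multiroute maximum flows in networks. *Networks*, 39(1):43–52, 2002.

[2] S. Baum and L. E. Trotter, Jr. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.

[3] K. Bérczi, A. Bernáth, T. Király, and G. Pap. Blocking optimal structures. Technical Report TR-2017-07, Egerváry Research Group, Budapest, 2017.

[4] D. Bertsimas, E. Nasrabadi, and J. B. Orlin. On the power of randomization in network interdiction. *Operations Research Letters*, 44(1):114–120, 2016.

[5] C. Chekuri, K. Quanrud, and C. Xu. LP relaxation and tree packing for minimum $k$-cut. *SIAM Journal on Discrete Mathematics*, 34(2):1334–1353, 2020.

[6] J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou. Approximation algorithms and hardness of the $k$-route cut problem. In *Proceedings of SODA*, 2012. arXiv:1112.3611.

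[7] Y. Cong, C. Xu, and Y. Zhao. Cogirth-strength ratios and matroid rank reduction. arXiv:2611.19447, 2026.

[8] P. G. Drange, F. V. Fomin, P. Golovach, and D. Sagunov. Discounted cuts: A Stackelberg approach to network disruption. arXiv:2511.10804, 2025.

[9] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[10] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, and S. Szeider. Don't be strict in local search! In *Proceedings of AAAI*, 2012. arXiv:1208.1688.

[11] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1):46–76, 2000.

[12] W. Kishimoto. A method for obtaining the maximum multiroute flows in a network. *Networks*, 27(4):279–291, 1996.

[13] S. Kratsch, S. Li, D. Marx, M. Pilipczuk, and M. Wahlström. Multi-budgeted directed cuts. *Algorithmica*, 82, 2020. arXiv:1810.06848.

[14] B. Lin. The parameterized complexity of the $k$-biclique problem. *Journal of the ACM*, 65(5), Article 34, 2018.

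[15] J. T. Robacker. Min-max theorems on shortest chains and disjoint cuts of a network. Research Memorandum RM-1660, The RAND Corporation, 1956.
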